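\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{Multiple-Moment Inequalities for R\'enyi Entropy:\\ Optimal Worst-Case Rates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reeves bounded the R\'enyi entropy of order $0<r<1$ of a random vector in terms of two moments of its norm. This paper determines the worst-case accuracy of the corresponding bounds with $k$ moments and nonnegative weights. For every density in every dimension for which some such bound is finite, $k$ suitably chosen moments come within $\exp(-\pi\sqrt{k}+O(\log k))$ of the best bound available from any number of moments, and two moments come within one nat. When that best bound equals the entropy, as it does for isotropic Gaussian and lognormal distributions, the gap is at most $\exp(-\pi\sqrt{2k}+O(\log k))$. The implied constants depend only on $r$. Both exponents are optimal in the worst case over distributions, and one nat is the best constant valid for all $r$. We also strengthen Reeves' bound on mutual information in terms of the variance of the conditional density.
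\end{abstract}

\section{Introduction}

Moments are often the only features of a distribution that can be computed, and inequalities that turn them into bounds on entropy are standard tools in information theory. For R\'enyi entropy under a single moment constraint, the sharp inequalities and their extremal densities are well understood \cite{costa,lyz}.

In high dimension a single moment can give a poor bound. Reeves \cite{reeves} observed that, for a standard Gaussian vector, the gap between the best one-moment bound and the entropy grows with the dimension. He proved that a second moment keeps the gap bounded. His bound rests on an integral inequality of Carlson--Levin type \cite{carlson,levin,barza} whose constant cannot be lowered, and its gap for the Gaussian tends to a positive limit. He proposed inequalities with more moments as a topic for further study. Sharp constants are known for certain Carlson-type inequalities with several weights \cite{osipenko}, and optimized fractional moments are used in maximum entropy reconstruction \cite{novi}. We know of no earlier result that says how many moments an arbitrary distribution requires.

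In logarithmic coordinates, this question leads to approximation by sums of exponentials. Completely monotone functions have been treated by Kammler \cite{kammler}, Braess and Hackbusch \cite{braess}, and Koyama \cite{koyama}. Root-exponential rates go back to Newman \cite{newman} and also arise in optimal quadrature \cite{andersson}. The closest work in technique is that of Darrow \cite{darrow}, who finds sharp root-exponential rates for the uniform approximation of Laplace transforms whose mixing densities obey power-law bounds.

\subsection{Overview of results}

Fix $0<r<1$ and put $\beta=r/(1-r)$. Let $X$ have a density supported on $S\subseteq\R^n$. For real orders $p_1,\dots,p_k$ and nonnegative weights $\nu_1,\dots,\nu_k$, H\"older's inequality gives, as in \cite{reeves},
\begin{equation}\label{eq:intro}
h_r(X)\le\log\omega(S)+\log\int_0^\infty\Big(\sum_{i=1}^k\nu_iu^{p_i}\Big)^{-\beta}\dd u+\beta\log\sum_{i=1}^k\nu_i\,\E\|X\|^{np_i},
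\end{equation}
where $\omega(S)$ is the volume of the part of the unit ball lying in the cone generated by $S$. Let $\Delta_k(X)$ be the gap in \eqref{eq:intro} after optimizing the orders and weights, and let $\Delta_\infty(X)=\inf_k\Delta_k(X)$. Thus $\Delta_2$ is the gap of the optimal two-moment inequality of \cite{reeves}, and $\Delta_\infty$ is the part of it that no number of moments in \eqref{eq:intro} can remove.

Our main result (Propositions~\ref{prop:entropy} and~\ref{prop:lower}) is that, in every dimension $n$,
\begin{align}
\sup_{X:\ \Delta_\infty(X)<\infty}\big[\Delta_k(X)-\Delta_\infty(X)\big]&=\exp\big(-\pi\sqrt{k}+O(\log k)\big),\label{eq:main1}\\
\sup_{X:\ \Delta_\infty(X)=0}\Delta_k(X)&=\exp\big(-\pi\sqrt{2k}+O(\log k)\big),\label{eq:main2}
\end{align}
with implied constants that depend only on $r$. Three further features are worth noting.
\begin{itemize}
\item \textit{A vanishing gap:} Isotropic Gaussian and lognormal distributions have $\Delta_\infty=0$. The constant gaps found in \cite{reeves} are therefore replaced by gaps that tend to zero with $k$, uniformly in the dimension.
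\item \textit{A guarantee for two moments:} The inequality $\Delta_2\le\Delta_\infty+1$ holds for every density, dimension and order $0<r<1$. No smaller constant has this property.
\item \textit{Mutual information:} The results apply to arbitrary nonnegative functions. This yields a $k$-moment version of \cite[Prop.~9]{reeves} in which square-root growth is also replaced by logarithmic growth.
\end{itemize}

The upper bounds use generalized Gaussian quadrature and Blaschke products, as do \cite{braess,darrow}. The node placement in Lemma~\ref{lem:nodes}(i) is a variant of \cite[Lemma~2.2]{darrow}, and the lower bound in \eqref{eq:main2} uses the same testing and averaging device as \cite[Thm.~3.1]{darrow}. There are two new ingredients. The first is an approximation from below that needs no assumption on the coefficients or exponents of the positive sum being approximated (Proposition~\ref{prop:minorant}). The second is a perturbation of the density that forces a first-order loss and gives the lower bound in \eqref{eq:main1}.

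Section~\ref{sec:moments} treats nonnegative functions, Section~\ref{sec:entropy} treats R\'enyi entropy, and Section~\ref{sec:MI} treats mutual information. The longer proofs are in the appendices.

\section{Moment Inequalities}\label{sec:moments}

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. In this section $f$ is a nonnegative Borel function on $\R^n$ that vanishes outside a Borel set $S$ and is not zero almost everywhere. We write
\[
\|f\|_r=\Big(\int f^r\Big)^{1/r},\qquad K=\{x: tx\in S\text{ for some }t>0\},\qquad\omega(S)=\operatorname{Vol}\{x\in K:\|x\|\le1\}.
\]
The identities $1+\beta=1/(1-r)$ and $(1+\beta)r=\beta$ are used often.

\subsection{Multiple moments}

Let $\cE_k$ be the set of nonzero functions $G(t)=\sum_{i=1}^k\nu_ie^{s_it}$ with $\nu_i\ge0$ and $s_i\in\R$, and let $\cE=\bigcup_k\cE_k$. The \emph{exponents} of $G$ are the $s_i$ with $\nu_i>0$. Every $G\in\cE$ is log-convex. Define
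\begin{equation}\label{eq:Zg}
Z(G)=\int_\R G(t)^{-\beta}\dd t,\qquad g(x)=\|x\|^{n/\beta}\,G(n\log\|x\|).
\end{equation}
The integral $Z(G)$ is finite exactly when $G$ has exponents of both signs. The set $\{x\in K:\|x\|^n\le u\}$ has volume $\omega(S)u$, so $\int_Kg^{-\beta}=\omega(S)Z(G)$. Also $g(x)=\sum_i\nu_i\|x\|^{np_i}$ with $p_i=s_i+1/\beta$, so $\int fg$ is a combination of $k$ moments of $f$. Put
\[
U(f;G)=\log\omega(S)+\log Z(G)+\beta\log\int fg,\qquad U_k(f)=\inf_{G\in\cE_k}U(f;G),\qquad U_\infty(f)=\inf_kU_k(f).
\]
We start from the $n$-dimensional form of \cite[Prop.~1]{reeves}.

\begin{prop}\label{prop:holder}
For every $G\in\cE$ with $Z(G)<\infty$, we have $\beta\log\|f\|_r\le U(f;G)$. Equality holds if $f$ is proportional to $g^{-1-\beta}$ on $K$.
\end{prop}
\begin{proof}
H\"older's inequality gives $\int f^r=\int_K(fg)^rg^{-r}\le(\int fg)^r(\int_Kg^{-\beta})^{1-r}$, with equality in the stated case.
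\end{proof}

Optimizing the weights gives the best bound that follows from upper bounds on the chosen moments (compare \cite[Sec.~II-A]{reeves}). Indeed, fix exponents of both signs for which the moments of $f$ are finite. The function $\nu\mapsto\int_Kg^{-\beta}+\beta\int fg$ is lower semicontinuous and coercive on $\R_+^k$, so it has a minimizer. Differentiating there from the right in each $\nu_i$ shows that the chosen moments of $f^*=g^{-1-\beta}\mathbf 1_K$ do not exceed those of $f$. Differentiating along the ray through $\nu$ gives $\int fg=\int_Kg^{-\beta}$, and hence $\beta\log\|f^*\|_r=U(f;G)$.

We define the gaps
\[
\Delta_k(f)=U_k(f)-\beta\log\|f\|_r,\qquad 2\le k\le\infty,
\]
whenever $U_\infty(f)<\infty$. The next result gives a class of functions for which the limiting gap is zero.

\begin{prop}\label{prop:mixture}
Let $\rho$ be a positive Borel measure on $\R$ and let $G(t)=\int e^{st}\rho(\mathrm ds)\in(0,\infty]$. Define $Z(G)$ and $g$ by \eqref{eq:Zg}. If $0<Z(G)<\infty$ and $f$ is proportional to $g^{-1-\beta}$ on $K$, then $\Delta_\infty(f)=0$.
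\end{prop}
\begin{proof}
Since $0<Z(G)<\infty$, the measure $\rho$ is finite on bounded sets and charges both open half-lines. Divide $[-j,j)$ into dyadic intervals of length $2^{-j}$. Move the mass of each interval to its barycenter and discard the mass outside $[-j,j)$. The resulting sums $G_j\in\cE$ increase with $j$ by Jensen's inequality, and they converge pointwise to $G$. For large $j$ they have exponents of both signs, so $Z(G_j)\to Z(G)$ by dominated convergence. If $f=ag^{-1-\beta}$ on $K$, then $\int fg_j\le a\,\omega(S)Z(G)$. Therefore
\[
U_\infty(f)\le\beta\log a+(1+\beta)\log\big(\omega(S)Z(G)\big)=\beta\log\|f\|_r.\qedhere
\]
\end{proof}

To reduce the number of moments, we replace $G$ by a shorter sum $H\le G$. This cannot increase the moment term, whatever $f$ may be, so
\begin{equation}\label{eq:replace}
U(f;H)\le U(f;G)+\log\frac{Z(H)}{Z(G)}.
\end{equation}
The shorter sums come from two classical facts.
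\begin{itemize}
\item \textit{Generalized Gaussian quadrature} \cite[Ch.~II]{karlin}: Given a Chebyshev system of $2m$ continuous functions on $[a,b]$ and a finite positive measure with more than $m$ support points in $(a,b)$, there is a positive measure with $m$ atoms that gives the same integrals to these functions.
\item \textit{Descartes' rule} \cite[Part~V, No.~77]{polya}: The number of real zeros of a nonzero sum $\sum_ia_ie^{s_it}$, counted with multiplicity, is at most the number of sign changes of its coefficients when they are ordered by exponent.
\end{itemize}

\begin{lemma}\label{lem:tangent}
Let $F\in\cE$ and let $t_1,\dots,t_m$ be a list of real numbers. There exists $H\in\cE_m$ with $H\le F$ on $\R$ such that $F-H$ vanishes to order at least $2\ell$ at each point listed $\ell$ times. The exponents of $H$ lie in the convex hull of those of $F$.
\end{lemma}
\begin{proof}
If $F\in\cE_m$, take $H=F$. Otherwise consider the functions $s\mapsto s^je^{st}$, where $t$ is listed $\ell$ times and $0\le j<2\ell$. These $2m$ functions form a Chebyshev system on every interval. Generalized Gaussian quadrature gives $H\in\cE_m$ such that $F-H$ has the required $2m$ zeros.

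The sum $F-H$ is nonzero and has at most $m$ negative coefficients, hence at most $2m$ sign changes. By Descartes' rule it has exactly $2m$ sign changes and no further zeros. Thus exactly $m$ coefficients are negative, and the first and last coefficients are positive. This locates the exponents of $H$. All zeros of $F-H$ have even order and its last coefficient is positive, so $F-H\ge0$.
\end{proof}

\subsection{Two moments}

The following argument uses tangent envelopes of log-concave functions, an idea familiar from rejection sampling \cite[Ch.~VII]{devroye}.

\begin{prop}\label{prop:two}
For every $G\in\cE$ with $Z(G)<\infty$, there exists $H\in\cE_2$ with $H\le G$ and $Z(H)\le e\,Z(G)$. Consequently $U_2(f)\le U_\infty(f)+1$.
\end{prop}
\begin{proof}
After a translation, $G$ is minimized at $0$. Let $t_+$ and $t_-$ maximize $|t|\,G(t)^{-\beta}$ on the positive and negative half-lines, and apply Lemma~\ref{lem:tangent} with these two points. The function $\beta\log H$ is convex. At $t_+$ it has the same value as $\beta\log G$ and the same derivative, namely $1/t_+$. Hence
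\[
\int_0^\infty H^{-\beta}\le G(t_+)^{-\beta}\int_0^\infty e^{1-t/t_+}\dd t=e\,t_+G(t_+)^{-\beta}\le e\int_0^{t_+}G^{-\beta}.
\]
The negative half-line is treated in the same way. The last claim follows from \eqref{eq:replace}.
\end{proof}

\subsection{More than two moments}

The next result is our main approximation estimate. Its proof is given in Appendix~\ref{app:upper}.

\begin{prop}\label{prop:minorant}
Let $\alpha\in\{1,2\}$ and $k\ge2$. For every $G\in\cE$ with $Z(G)<\infty$, there exists $H\in\cE_k$ with $H\le G$ and
\begin{equation}\label{eq:minorant}
\int_\R H^{-\beta}\Big(1-\frac HG\Big)^{\alpha}\dd t\le k^Ce^{-\pi\sqrt{\alpha k}}\,Z(G).
\end{equation}
\end{prop}

The two values of $\alpha$ lead to two inequalities.

\begin{prop}\label{prop:k}
If $U_\infty(f)<\infty$, then for all $k\ge2$,
\begin{align}
\Delta_k(f)&\le\Delta_\infty(f)+k^Ce^{-\pi\sqrt k},\label{eq:k1}\\
\sqrt{\Delta_k(f)}&\le\sqrt{\Delta_\infty(f)}+k^Ce^{-\pi\sqrt{k/2}}.\label{eq:k2}
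\end{align}
\end{prop}
\begin{proof}
Fix $G\in\cE$ with $U(f;G)<\infty$. First take $H$ from Proposition~\ref{prop:minorant} with $\alpha=1$. Since $1-z^\beta\le\max(1,\beta)(1-z)$ on $[0,1]$, we have $Z(H)-Z(G)\le k^Ce^{-\pi\sqrt k}Z(G)$. Using \eqref{eq:replace} and minimizing over $G$ proves \eqref{eq:k1}.

For \eqref{eq:k2}, multiply $G$ by a constant so that $\int fg=\int_Kg^{-\beta}$. This does not change $\Delta:=U(f;G)-\beta\log\|f\|_r$. Take $H$ with $\alpha=2$, and let $\epsilon$ be the factor multiplying $Z(G)$ in \eqref{eq:minorant}. Let $\E$ denote expectation under the probability density proportional to $g^{-\beta}$ on $K$, and put
\[
y(x)=f(x)g(x)^{1+\beta},\qquad z(x)=(H/G)(n\log\|x\|)\in(0,1].
\]
Then $\E y=1$, $\E y^r=e^{-(1-r)\Delta}$ and $\E[z^{-\beta}(1-z)^2]\le\epsilon$. Taylor's theorem gives $1-r+ry-y^r\ge\frac12r(1-r)(1-y)_+^2$, and so $\E(1-y)_+^2\le2\Delta/r$. Now
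\begin{align*}
U(f;H)-U(f;G)&=\log\E z^{-\beta}+\beta\log\E[zy]\\
&\overset{(a)}{\le}\E\big[z^{-\beta}-1-\beta(1-z)\big]+\beta\,\E\big[(1-z)(1-y)\big]\\
&\overset{(b)}{\le}C\epsilon+\beta\sqrt{2\epsilon\Delta/r}.
\end{align*}
Step (a) uses $\log u\le u-1$ and $\E y=1$. Step (b) uses the Cauchy--Schwarz inequality and the bound $1-z^\beta-\beta z^\beta(1-z)\le C(1-z)^2$. The latter holds because its left side is bounded on $(0,1]$ and vanishes to second order at $1$. Thus $\Delta_k(f)\le(\sqrt\Delta+C\sqrt\epsilon)^2$, and minimizing over $G$ completes the proof.
\end{proof}

\section{R\'enyi Entropy Bounds}\label{sec:entropy}

Let $X$ have density $f$ on $\R^n$ and let $S=\{f>0\}$. Its R\'enyi entropy of order $r$ is
\[
h_r(X)=\frac1{1-r}\log\int f^r=\beta\log\|f\|_r.
\]
Proposition~\ref{prop:holder} is then inequality \eqref{eq:intro}, and $U_2(f)$ is the bound of \cite[Prop.~4]{reeves} optimized over its two orders. We write $\Delta_k(X)=\Delta_k(f)$.

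\begin{prop}\label{prop:entropy}
Let $0<r<1$, and let $X$ have a density on $\R^n$ for which some bound of the form \eqref{eq:intro} is finite. Then $\Delta_2(X)\le\Delta_\infty(X)+1$, and for every $k\ge2$,
\[
\Delta_k(X)\le\Delta_\infty(X)+k^Ce^{-\pi\sqrt k}.
\]
If $\Delta_\infty(X)=0$, then
\[
\Delta_k(X)\le k^Ce^{-\pi\sqrt{2k}}.
\]
The constant $C$ depends only on $r$.
\end{prop}
\begin{proof}
Apply Propositions~\ref{prop:two} and~\ref{prop:k} to the density of $X$.
\end{proof}

\subsection{Optimality of the bounds}

The following converse, proved in Appendix~\ref{app:lower}, completes \eqref{eq:main1} and \eqref{eq:main2}.

\begin{prop}\label{prop:lower}
Let $n\ge1$.
\begin{enumerate}[(i)]
\item The supremum of $\Delta_2(X)-\Delta_\infty(X)$ over random vectors in $\R^n$ with $\Delta_\infty(X)<\infty$ tends to $1$ as $r\to0$.
\item For every $0<r<1$ and $k\ge2$, there is a spherically symmetric $X$ in $\R^n$ with $\Delta_\infty(X)=0$ and $\Delta_k(X)\ge c\,k^{-3}e^{-\pi\sqrt{2k}}$.
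\item For every $0<r<1$ and $k\ge2$, there is a spherically symmetric $X$ in $\R^n$ with $\Delta_\infty(X)<\infty$ and $\Delta_k(X)-\Delta_\infty(X)\ge c\,k^{-6}e^{-\pi\sqrt k}$.
\end{enumerate}
\end{prop}

Thus, for fixed $r$, the number of moments needed in the worst case to come within $\epsilon$ of $U_\infty$ is asymptotic to $\pi^{-2}\log^2(1/\epsilon)$ as $\epsilon\to0$. Over the class $\Delta_\infty=0$, it is asymptotically half as large.

\subsection{Example with lognormal distribution}

Let $\log X\sim\mathcal N(\mu,\sigma^2)$. On $K=(0,\infty)$ the density satisfies
\[
f(x)^{r-1}\propto x^{1-r}\exp\Big(\frac{(1-r)(\log x-\mu)^2}{2\sigma^2}\Big)=x^{1-r}\,\E\big[(xe^{-\mu})^W\big],\qquad W\sim\mathcal N\Big(0,\frac{1-r}{\sigma^2}\Big).
\]
This is a positive mixture of powers of $x$, and $h_r(X)$ is finite. Proposition~\ref{prop:mixture}, with $g\propto f^{r-1}$, gives $\Delta_\infty(X)=0$. The two-moment gap computed in \cite{reeves} is a positive constant depending on $r$. With $k$ moments the gap is at most $k^Ce^{-\pi\sqrt{2k}}$ for all $(\mu,\sigma^2)$.

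\subsection{Example with multivariate Gaussian distribution}

For $Y_n\sim\mathcal N(0,I_n)$ we have $f(y)^{r-1}\propto\sum_{j\ge0}\big(\frac{1-r}2\big)^j\|y\|^{2j}/j!$, so again $\Delta_\infty(Y_n)=0$. By \cite[Prop.~6]{reeves}, $\Delta_2(Y_n)$ converges to the lognormal gap as $n\to\infty$. Proposition~\ref{prop:entropy} gives
\[
\sup_{n\ge1}\Delta_k(Y_n)\le k^Ce^{-\pi\sqrt{2k}}.
\]
Products of positive mixtures of powers are again such mixtures. The same bound therefore holds for every density with finite $h_r$ that is proportional to $\|y\|^b\exp(-\sum_{j=1}^Jc_j\|y\|^{a_j})$, where $c_j>0$ and $a_j,b\in\R$.

\section{Mutual Information Bounds}\label{sec:MI}

Let $(X,Y)$ be a dependent pair such that $Y$ has a conditional density $f(y|x)$ on $\R^n$. Denote the marginal density of $Y$ by $f(y)$ and its support set by $S_Y$. Following \cite{reeves}, put
\[
v(y)=\var(f(y|X)),\qquad V_s(Y|X)=\int_{S_Y}\|y\|^sv(y)\dd y.
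\]
Applying Section~\ref{sec:moments} to $v$ with $r=1/2$, so that $\beta=1$, leads to
\[
M_k=e^{U_k(v)}=\omega(S_Y)\inf_{p\in\R^k,\ \nu\in\R^k_+\setminus\{0\}}\bigg(\int_0^\infty\frac{\mathrm du}{\sum_i\nu_iu^{p_i}}\bigg)\sum_{i=1}^k\nu_iV_{np_i}(Y|X).
\]
Let $\kappa\approx0.805$ be the maximum of $\log(1+u^2)/u$ over $u>0$, attained at $u_*\approx1.98$. After optimization over its two orders, \cite[Prop.~9]{reeves} reads $I(X;Y)\le\kappa\sqrt{M_2}$. Define
\[
\Phi(u)=\begin{cases}\kappa u,&0\le u\le u_*,\\ \log(1+u^2),&u>u_*.\end{cases}
\]
The line $\kappa u$ is tangent to $\log(1+u^2)$ at $u_*>1$, and $\log(1+u^2)$ is strictly concave on $[1,\infty)$. Hence $\Phi$ is increasing and concave, and $\log(1+u^2)\le\Phi(u)\le\kappa u$. The last inequality is strict for $u>u_*$.

\begin{prop}\label{prop:MI}
If $M_\infty=\inf_kM_k$ is finite, then for all $k\ge2$,
\[
I(X;Y)\le\Phi\big(\sqrt{M_k}\big),\qquad\log\frac{M_k}{M_\infty}\le\min\big\{1,\ k^Ce^{-\pi\sqrt k}\big\},
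\]
where $C$ is an absolute constant. For every $u\ge u_*$, there is a pair with $M_k=u^2$ for which the first inequality is an equality.
\end{prop}
\begin{proof}
We have
\[
I(X;Y)\overset{(a)}{\le}\int_{S_Y}f\log\Big(1+\frac v{f^2}\Big)\le\int_{S_Y}f\,\Phi\Big(\frac{\sqrt v}f\Big)\overset{(b)}{\le}\Phi\Big(\int_{S_Y}\sqrt v\Big)\overset{(c)}{\le}\Phi\big(\sqrt{M_k}\big).
\]
Step (a), taken from \cite[Prop.~7]{reeves}, applies $D(P\|Q)\le\log(1+\chi^2(P,Q))$ to $P_{X|Y=y}$ and $P_X$. Step (b) is Jensen's inequality, and (c) is Proposition~\ref{prop:holder}. The bound on $M_k/M_\infty$ follows from Propositions~\ref{prop:two} and~\ref{prop:k}.

For equality, take $G\in\cE_2$ with $Z(G)<\infty$ and let $f(y)\propto1/g(y)$ on $\R^n$. Let $F$ be the distribution function of the norm under this density. Let $X$ be uniform on $[0,1)$. Set $f(y|x)=(1+u^2)f(y)$ when the fractional part of $F(\|y\|)-x$ is less than $1/(1+u^2)$, and $f(y|x)=0$ otherwise. Then $I(X;Y)=\log(1+u^2)$ and $v=u^2f^2\propto g^{-2}$. The equality case of Proposition~\ref{prop:holder} gives $M_k=u^2$.
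\end{proof}

\section{Conclusion}

Within the family \eqref{eq:intro}, two moments lose at most one nat. The worst-case loss with $k$ moments decays at a root-exponential rate whose leading constant depends on neither the dimension nor the order $r$. The distributions in our lower bounds depend on $k$, and a fixed distribution may converge faster. We have not determined the exact powers of $k$ in \eqref{eq:main1} and \eqref{eq:main2}. Nor have we treated weights of both signs, which would exploit lower bounds on moments as well as upper bounds.

\appendices

\section{A Logarithmic Kernel}\label{app:kernel}

Define
\[
\gamma(u)=2\log\coth\frac{|u|}2=4\sum_{\ell\ge1\text{ odd}}\frac{e^{-\ell|u|}}\ell,\qquad\gamma(0)=\infty.
\]
This function is even and decreases on $(0,\infty)$. For $x,x'>0$,
\begin{equation}\label{eq:factor}
\Big(\frac{x-x'}{x+x'}\Big)^2=e^{-\gamma(\log x-\log x')}.
\end{equation}
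The series and the inequality $\coth z\le1+1/z$ give
\begin{equation}\label{eq:gamma}
\int_\R\gamma=\pi^2,\qquad\gamma(u+\delta)\le e^{-\delta}\gamma(u)\quad(u,\delta\ge0),\qquad\gamma(u)\le2\log\Big(1+\frac2{|u|}\Big).
\end{equation}

\begin{lemma}\label{lem:nodes}
\begin{enumerate}[(i)]
\item Let $\alpha\in\{1,2\}$, $L\ge2$ and $0\le a\le b\le2L$. There is a list $(w_i)$ of at most $(b^2-a^2)/(2\alpha\pi^2)+CL$ real numbers, with repetitions allowed, such that
\[
\alpha\sum_i\gamma(v-w_i)\ge v-C\log L\qquad\text{for all }v\in[a,b].
\]
\item If $v_j=\pi\sqrt{2j}$ for $j\ge1$, then $\sum_{j\ne i}\gamma(v_i-v_j)\le v_i+C$ for all $i\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(y)=\pi\sqrt{2\alpha y}$. For fixed $v\ge0$, the function $\phi(y)=\gamma(v-w(y))$ increases up to $y_v=v^2/(2\alpha\pi^2)$ and decreases afterwards. A change of variables gives $\alpha\int_0^\infty\phi=\pi^{-2}\int_0^\infty\gamma(v-w)\,w\dd w$. Using $w\le w_+\le v+|w-v|$ and the symmetry of $\gamma$, we obtain
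\begin{equation}\label{eq:phi}
v\le\alpha\int_0^\infty\phi\le v+C.
\end{equation}
For (ii), take $\alpha=1$ and $v=v_i$. Monotonicity on either side of $y_v=i$ gives $\sum_{j\ne i}\phi(j)\le\int_0^\infty\phi$.

For (i), let $v\in[a,b]$. Monotonicity now gives
\[
\sum_{j\ge0}\phi(j)\ge\int_0^\infty\phi-\int_{\lfloor y_v\rfloor}^{\lfloor y_v\rfloor+1}\phi.
\]
On the last interval, $|w(y)-v|=2\alpha\pi^2|y-y_v|/(w(y)+v)\ge c|y-y_v|/L$. By \eqref{eq:gamma}, the last integral is at most $C\log L$. In view of \eqref{eq:phi}, the infinite list $(w(j))_{j\ge0}$ satisfies the required inequality.

Keep the points of this list that lie in $[a,b]$. There are at most $(b^2-a^2)/(2\alpha\pi^2)+1$ of them. Replace the points above $b$ by $\lceil\sum_{w(j)>b}e^{b-w(j)}\rceil$ copies of $b$, and those below $a$ by $\lceil\sum_{w(j)<a}e^{w(j)-a}\rceil$ copies of $a$. By \eqref{eq:gamma}, this does not decrease the sum at any $v\in[a,b]$. Each interval $[\ell,\ell+1]$ contains at most $C(\ell+1)$ of the points $w(j)$, so at most $CL$ copies are used.
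\end{proof}

\section{Proof of Proposition~\ref{prop:minorant}}\label{app:upper}

Fix $\alpha\in\{1,2\}$. Let $L$ be sufficiently large in terms of $r$, and put $A=L/\beta\ge2$. We first treat sums whose exponents have one sign. Such a sum can grow arbitrarily fast, so we cut the line into layers according to its size and use a different half-plane for each layer. Log-convexity makes the costs of the layers telescope.

\subsection{Sums with nonnegative exponents}

\begin{lemma}\label{lem:oneside}
Let $F\in\cE$ have nonnegative exponents and satisfy $F(0)\le1$ and $F(2)\ge e$. There exists $H\in\cE$ with at most $L^2/(2\alpha\pi^2)+CL\log L$ terms such that $H\le F$, $H$ is tangent to $F$ at $-1$, $0$ and $1$, and
\[
\int_{-A}^A\xi\le L^Ce^{-L},\qquad\text{where}\quad\xi=\bar H^{-\beta}\min\Big\{1,\Big(\frac{F-H}{\bar H}\Big)^\alpha\Big\},\quad\bar H=\max(H,1).
\]
\end{lemma}
\begin{proof}
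\emph{Layers.} Let $\theta=\sqrt{1+\beta/2}$ and let $J$ be the least integer with $\theta^J\ge A$, so that $J\le C\log L$. Put $b_{-1}=-A$, and for $j\ge0$ define $b_j$ by $\log F(b_j)=\theta^j$. Then $0<b_0\le2$. Let $I_j=[b_{j-1},b_j]$ and let $d_j$ be its length. Comparing slopes of the convex function $\log F$ on adjacent intervals gives
\[
d_{j+1}\le\theta d_j\qquad(j\ge0).
\]
For $j=0$ this follows from the slopes on $[0,b_0]$ and $I_1$, which give $d_1\le(\theta-1)b_0$. Since $d_0\le A+2$, we have $d_j\le CL^2$ for $j\le J+1$.

\emph{Nodes.} Put $y_j=(L+\log d_j)_+$ and $\tau=\log(1+\theta)$. For $0\le j\le J$ we have $y_{j+1}\le y_j+\tau\le2L$. Let $(w_{j,i})_i$ be the list given by Lemma~\ref{lem:nodes}(i) for the interval $[y_{j+1},y_j+\tau]$. Obtain $H$ from Lemma~\ref{lem:tangent}, using the points $-1,0,1,b_0,\dots,b_J$ and all the points $b_{j+1}-e^{w_{j,i}-L}$. The number of terms is at most
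\[
J+4+\sum_{j=0}^J\bigg(\frac{(y_j+\tau)^2-y_{j+1}^2}{2\alpha\pi^2}+CL\bigg)\le\frac{y_0^2}{2\alpha\pi^2}+C(J+1)L\le\frac{L^2}{2\alpha\pi^2}+CL\log L.
\]

\emph{Error.} Fix $0\le j\le J$ and $t\in I_j$, and put $x=b_{j+1}-t$. Then $d_{j+1}\le x\le(1+\theta)d_j$. The points with $x<e^{-L}$ contribute at most $e^{-L}$ to $\int_{I_j}\xi$, because $\xi\le1$. For the other points, $v=L+\log x$ lies in $[y_{j+1},y_j+\tau]$.

Both $F$ and $H$ have nonnegative exponents and coefficients, and $H\le F$ on $\R$. Hence $|F(z)-H(z)|\le2\exp(\theta^{j+1})$ on the half-plane $\operatorname{Re}z\le b_{j+1}$. Dividing a bounded analytic function on a half-plane by the Blaschke factors of some of its zeros does not increase its supremum. We apply this to the double zeros at $b_{j+1}-e^{w_{j,i}-L}$. By \eqref{eq:factor} and Lemma~\ref{lem:nodes}(i),
\[
(F(t)-H(t))^\alpha\le4\exp\Big(\alpha\theta^{j+1}-\alpha\sum_i\gamma(v-w_{j,i})\Big)\le L^C\exp(\alpha\theta^{j+1})\,\frac{e^{-L}}x.
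\]
If $j\ge1$, then $H(t)\ge H(b_{j-1})=\exp(\theta^{j-1})$. Our choice of $\theta$ ensures $\alpha\theta^2\le\alpha+\beta$, so $\bar H(t)^{-\alpha-\beta}\exp(\alpha\theta^{j+1})\le1$. If $j=0$, the same product is at most $e^{2\theta}$. In both cases $\xi(t)\le L^Ce^{-L}/x$. Integrating over $e^{-L}\le x\le CL^2$ and summing over $j$ gives $\int_{-A}^{b_J}\xi\le L^Ce^{-L}$.

For $t\ge b_J$ we have $\xi(t)\le\exp(-\beta\theta^J)\le e^{-L}$. The rest of $[-A,A]$ therefore contributes at most $Ae^{-L}$.
\end{proof}

\subsection{General sums}

Both sides of \eqref{eq:minorant} change by the same factor under affine changes of $t$ and under multiplication of $G$ and $H$ by a constant. We may therefore assume that
\[
\min G=G(0)=1,\qquad\min\{G(-1),G(1)\}=e.
\]
Then $G\le e$ on an interval of length one, so $Z(G)\ge e^{-\beta}$.

Write $G=F_++F_-$, where $F_+$ contains the nonnegative exponents and $F_-$ the negative ones. Log-convexity gives $G(\pm2)\ge e^2$. Since $F_\pm(0)\le1$, it follows that $F_\pm(\pm2)\ge e^2-1\ge e$. Apply Lemma~\ref{lem:oneside} to $F_+(t)$ and to $F_-(-t)$. After undoing the reflection, we obtain minorants $H_\pm\le F_\pm$ and error functions $\xi_\pm$. Let $H=H_++H_-$.

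The function $H$ is log-convex and tangent to $G$ at $-1$, $0$ and $1$. Hence $H\ge1$ everywhere, and $H(t)\ge e^{|t|}$ for $|t|\ge1$. The region $|t|>A$ contributes at most $2e^{-L}/\beta$ to the integral in \eqref{eq:minorant}. On $[-A,A]$ we use $H\ge\max(H_\pm,1)$ and $G-H\le2\max_\pm(F_\pm-H_\pm)$ to get
\[
H^{-\beta}\Big(1-\frac HG\Big)^\alpha\le H^{-\beta}\min\Big\{1,\Big(\frac{G-H}H\Big)^\alpha\Big\}\le4(\xi_++\xi_-).
\]
The integral in \eqref{eq:minorant} is thus at most $L^Ce^{-L}Z(G)$.

The sum $H$ has at most $L^2/(\alpha\pi^2)+CL\log L$ terms. This is at most $k$ if $L=\pi\sqrt{\alpha k}-C_1\log k$, where $C_1$ and then $k$ are large in terms of $r$. This proves \eqref{eq:minorant} for large $k$. For the remaining $k\ge2$, take $H$ from Proposition~\ref{prop:two} and enlarge $C$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $m\ge0$ be a function on $\R$ with $0<\int e^{-t/\beta}m(t)\dd t<\infty$. Let $X$ be spherically symmetric, with $n\log\|X\|$ having density proportional to $e^{-t/\beta}m(t)$. Up to an additive constant independent of $G$, the bound $U(f;G)$ equals
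\[
\mathcal J(G)=\log Z(G)+\beta\log\int Gm.
\]
It therefore suffices to construct suitable functions $m$.

\subsection{Proof of part (i)}

Let $m=\mathbf 1_{[0,1]}$. The sums $1+e^{-jt}+e^{j(t-1)}$, with $j\to\infty$, show that $\inf_\cE\mathcal J\le0$.

Now let $G\in\cE_2$ have $Z(G)<\infty$, and let $0<\eta<1/2$. Scale $G$ so that its maximum on $[\eta,1-\eta]$ is one. By convexity, $G\ge1$ on $[0,\eta]$ or on $[1-\eta,1]$, so $\int Gm\ge\eta$. Let $M$ be the pointwise maximum of the two terms of $G$, so that $M\le G\le2M$. Then $M^{-\beta}$ is a two-sided exponential function, with peak $a>1$ and decay rates $c_1,c_2$. It is at least one on $[\eta,1-\eta]$, so $(c_1^{-1}+c_2^{-1})\log a\ge1-2\eta$. Since $a\ge e\log a$, its integral $(c_1^{-1}+c_2^{-1})a$ is at least $e(1-2\eta)$. Consequently
\[
\Delta_2(X)-\Delta_\infty(X)\ge1+\log(1-2\eta)+\beta\log(\eta/2).
\]
Let $r\to0$ and then $\eta\to0$. The matching upper bound is Proposition~\ref{prop:two}.

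\subsection{A construction for parts (ii) and (iii)}

Since $\Delta_k$ is nonincreasing in $k$, we may assume that $k$ is large in terms of $r$. We will choose a number $L$ with $\sqrt k\le L\le5\sqrt k$. Put $R=e^L$ and $D=k^2$. Given a probability measure $\rho$ on $[1,R]$ that charges $[\sqrt R,R]$, define
\[
G_*(t)=1+\int\big(e^{-st}+e^{-s(2D-t)}\big)\rho(\mathrm ds),\qquad m=G_*^{-1-\beta}+\varphi.
\]
Here $\varphi$ is supported on $[0,2D]$, is symmetric about $D$, and satisfies $|\varphi|\le c_0:=3^{-1-\beta}/2$. On $[0,2D]$ we have $1\le G_*\le3$ and $m\ge c_0$. Also $Z(G_*)\le2D+2/\beta$. The function $e^{-t/\beta}m(t)$ is integrable once $\sqrt R>1/\beta$.

Let $\cF(G)=Z(G)+\beta\int Gm$. Then $\cF(G_*)\le CD$, and
\[
\min_{a>0}\cF(aG)=(1+\beta)\,e^{\mathcal J(G)/(1+\beta)}.
\]
The sums $G_j\uparrow G_*$ from the proof of Proposition~\ref{prop:mixture} show that $\inf_\cE\cF\le\cF(G_*)$. In particular $\Delta_\infty(X)<\infty$, and for $0<\delta\le1$,
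\begin{equation}\label{eq:reduce}
\inf_{\cE_k}\cF\ge\cF(G_*)+\delta\quad\Longrightarrow\quad\Delta_k(X)-\Delta_\infty(X)\ge c\,\delta/k^2.
\end{equation}
We only need to consider $G\in\cE_k$ with $\cF(G)\le\cF(G_*)+1$. For these, convexity gives $G(D)\le\frac1{2D}\int_0^{2D}G\le C$. The reflection $G(t)\mapsto G(2D-t)$ preserves $\cF$ and changes the sign of every exponent.

The function $\Psi(a,b)=a^{-\beta}-b^{-\beta}+\beta b^{-1-\beta}(a-b)$ is nonnegative for $a,b>0$. Hence
\begin{equation}\label{eq:expand}
\cF(G)-\cF(G_*)\ge\Theta+\beta\int(G-G_*)\varphi,\qquad\text{where }\Theta=\int_0^{2D}\Psi(G,G_*).
\end{equation}
For $1\le b\le3$, Taylor's theorem and convexity give $\Psi(a,b)\ge c\min\{(a-b)^2,|a-b|\}$. Splitting according to whether $|G-G_*|\le1$, we find that every bounded $u$ supported on $[0,2D]$ satisfies
\begin{equation}\label{eq:test}
\Big|\int u\,(G-G_*)\Big|\le C\big(\|u\|_2\sqrt\Theta+\|u\|_\infty\Theta\big).
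\end{equation}

Our test functions are specified by their Laplace transforms. From now on we write $G(t)=\int e^{-st}\nu(\mathrm ds)$ and put $\Lambda=[-\frac12,\infty)$. For $a\in\Lambda$ and $\sigma\in[1,R]$, define
\[
B_a(s)=\frac{s-a}{s+\max(a,1)},\qquad W_\sigma(s)=\frac R{(s+\sigma)(s+R)}.
\]

\begin{lemma}\label{lem:transform}
Let $Q$ be the product of $W_\sigma$ and at most $4k$ factors $B_a$. There is a real function $u$ on $[0,D]$ with $\|u\|_2\le\sigma^{-1/2}$ and $\|u\|_\infty\le CL$ such that
\[
\Big|\int_0^DuG-\int_\Lambda Q\dd\nu\Big|\le G(D)\,e^{-k}
\]
for every compactly supported finite positive measure $\nu$ and its transform $G$.
\end{lemma}
\begin{proof}
The function $Q$ is real and rational, has its poles in $(-\infty,-1]$, and is $O(|s|^{-2})$ at infinity. Let $u$ be its inverse Laplace transform on $[0,\infty)$. On the imaginary axis $|B_a|\le1$. Moreover,
\[
\int_\R|W_\sigma(iy)|^2\dd y\le\pi/\sigma,\qquad|W_\sigma(iy)|\le\min\{1,|y|^{-1},Ry^{-2}\}.
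\]
Plancherel's theorem and Fourier inversion give the two norm bounds. On the line $\operatorname{Re}s=-3/4$ we have $|B_a|\le7$ and $|W_\sigma(s)|\le16|W_\sigma(i\operatorname{Im}s)|$. Inverting along this line gives $|u(t)|\le CL\,7^{4k}e^{-3t/4}$.

Write $G=G_1+G_2$, where $G_1$ is the transform of the restriction of $\nu$ to $\Lambda$. Then $\int_0^\infty uG_1=\int_\Lambda Q\dd\nu$, so the quantity to be bounded is $|\int_0^DuG_2-\int_D^\infty uG_1|$. The function $G(D)e^{(t-D)/2}$ dominates $G_2$ for $t\le D$ and dominates $G_1$ for $t\ge D$. The quantity is therefore at most $CL\,7^{4k}e^{-D/2}G(D)$. Since $D=k^2$, this is at most $G(D)e^{-k}$ for large $k$.
\end{proof}

The measure representing $G_*$, restricted to $\Lambda$, is $\rho$ plus a unit mass at zero. Applying Lemma~\ref{lem:transform} to both $G$ and $G_*$ and then using \eqref{eq:test}, we obtain
\begin{equation}\label{eq:key}
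\sqrt\sigma\,\Big|Q(0)+\int Q\dd\rho-\int_\Lambda Q\dd\nu\Big|\le C\big(\sqrt\Theta+L\sqrt R\,\Theta+\sqrt R\,e^{-k}\big).
\end{equation}

\subsection{Proof of part (ii)}

Let $L=\lceil\pi\sqrt{2k}\rceil$ and $\varphi=0$. Let $\rho$ be the law of $e^v$ with $v$ uniform on $[0,L]$. The density of $X$ is proportional to $g_*^{-1-\beta}$, where $g_*$ corresponds to $G_*$ through \eqref{eq:Zg}. Thus $\Delta_\infty(X)=0$ by Proposition~\ref{prop:mixture}.

Give weight $1$ to each atom of $\nu$ in $(\frac12,\infty)$ and weight $\frac12$ to each atom in $[-\frac12,\frac12]$. After reflecting $G$ if necessary, the total weight is at most $k/2$. Let $B$ be the product of $B_a^2$ over the atoms $a\in\Lambda$. If $a\ge1$, then $-\log B_a^2(e^v)=\gamma(v-\log a)$. If $a<1$, then $-\log B_a^2(e^v)\le\gamma(v)$ for $v\ge0$. The integrals over $[0,L]$ are at most $\pi^2$ and $\pi^2/2$, respectively. Therefore
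\[
\frac1L\int_0^L\Big(\frac v2-\log B(e^v)\Big)\dd v\le\frac L4+\frac{\pi^2k}{2L}\le\frac L2.
\]
Choose an integer $0\le\ell<L$ for which the integral of the same function over $[\ell,\ell+1]$ is at most $L/2$. Put $\sigma=e^\ell$ and $Q=BW_\sigma$. Then $Q$ is nonnegative on $\Lambda$ and $\int_\Lambda Q\dd\nu=0$. For $v\in[\ell,\ell+1]$ we have $\sqrt\sigma\,W_\sigma(e^v)\ge ce^{-v/2}$. Jensen's inequality gives
\[
\sqrt\sigma\int Q\dd\rho\ge\frac cL\int_\ell^{\ell+1}B(e^v)e^{-v/2}\dd v\ge\frac cLe^{-L/2}.
\]
The last term in \eqref{eq:key} is negligible in comparison, so \eqref{eq:key} forces $\Theta\ge cL^{-2}e^{-L}$. Part (ii) now follows from \eqref{eq:expand} and \eqref{eq:reduce}.

\subsection{Proof of part (iii)}

Here $G_*$ has slightly more than $k$ terms. The perturbation $\varphi$ charges a first-order cost for placing exponents away from those of $G_*$, and this prevents a shorter sum from compensating for a missing term.

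Let $N=\lfloor k/2\rfloor+1$ and $L=\pi\sqrt{2N}$. For $1\le j\le N$, put $v_j=\pi\sqrt{2j}$ and $\sigma_j=e^{L-v_j}\in[1,R]$. Let $\rho$ be uniform on these $N$ points. Define
\[
B(s)=\frac s{s+1}\prod_{j=1}^NB_{\sigma_j}(s),\qquad P=B^2W_1.
\]
Let $u_0$ be the function given by Lemma~\ref{lem:transform} for $P$. Put $\varphi=c_1u_0/L$ on $[0,D]$ and extend it symmetrically to $[0,2D]$. The constant $c_1>0$ is chosen so that $|\varphi|\le c_0$.

Let $\delta=L^{-8}e^{-L}$. Suppose, for a contradiction, that some $G\in\cE_k$ has $\cF(G)\le\cF(G_*)+\delta$. Let $\nu'$ represent its reflection. The function $P$ is nonnegative on $\Lambda$ and vanishes at $0,\sigma_1,\dots,\sigma_N$. By \eqref{eq:expand} and Lemma~\ref{lem:transform},
\[
\Theta+\frac{\beta c_1}L\int_\Lambda P\dd(\nu+\nu')\le\delta+Ce^{-k}\le2\delta.
\]
Hence
\begin{equation}\label{eq:small}
\Theta\le2\delta,\qquad\int_\Lambda P\dd(\nu+\nu')\le CL\delta.
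\end{equation}

Consecutive points $v_j$ are at least $\pi^2/L$ apart. The $N$ intervals $\{s>0:|\log s-\log\sigma_j|<1/L\}$ and their negatives are therefore pairwise disjoint. Since $2N>k$, one of them contains no atom of $\nu$. After reflecting $G$ if necessary, it is the interval around $\sigma=\sigma_i$ for some $i$. Let
\[
Q=(B/B_\sigma)\,W_\sigma.
\]
This function vanishes at $0$ and at every $\sigma_j$ with $j\ne i$. By \eqref{eq:factor} and Lemma~\ref{lem:nodes}(ii), the square of $B/B_\sigma$ at $\sigma$ is at least $ce^{-v_i}=c\,\sigma e^{-L}$. Since $W_\sigma(\sigma)\ge1/(4\sigma)$,
\begin{equation}\label{eq:signal}
\sqrt\sigma\,\Big|Q(0)+\int Q\dd\rho\Big|=\frac{\sqrt\sigma\,|Q(\sigma)|}N\ge cL^{-2}e^{-L/2}.
\end{equation}

We next bound $\int_\Lambda|Q|\dd\nu$. At every atom $s\in\Lambda$ of $\nu$ we have $|B_\sigma(s)|\ge\tanh\frac1{2L}\ge c/L$. Also $\sigma(s+1)/(s+\sigma)^2\le2$ on $\Lambda$. At these atoms, therefore,
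\[
\sigma Q(s)^2\le CL^2\,P(s)\,\frac R{s+R}.
\]
For $s\in\Lambda$ we have $R/(s+R)\le2R\int_0^{1/R}e^{-st}\dd t$. Applying \eqref{eq:test} with $u=R\,\mathbf 1_{[0,1/R]}$ and using $R\Theta\le2$, we get
\[
\int_\Lambda\frac R{s+R}\,\nu(\mathrm ds)\le2R\int_0^{1/R}G\le6+C\big(\sqrt{R\Theta}+R\Theta\big)\le C.
\]
The Cauchy--Schwarz inequality and \eqref{eq:small} now give $\sqrt\sigma\int_\Lambda|Q|\dd\nu\le CL^{3/2}\sqrt\delta$. Combining this with \eqref{eq:key}, \eqref{eq:small} and \eqref{eq:signal} yields
\[
cL^{-2}e^{-L/2}\le C\big(L^{3/2}\sqrt\delta+L\sqrt R\,\delta+\sqrt R\,e^{-k}\big)\le CL^{-5/2}e^{-L/2},
\]
which is false for large $k$. Thus the hypothesis of \eqref{eq:reduce} holds with $\delta=L^{-8}e^{-L}$. Since $L\le\pi\sqrt{k+2}$, part (iii) follows. \qed

\end{document}
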